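# GAUSSIAN MULTIPLIER BOOTSTRAP FOR ROUGH TRENDS: A SHARP THRESHOLD IN SMOOTHNESS, MOMENTS AND DEPENDENCE

Claude

*Autonomous unpublished manuscript*

A Hölder-$\alpha$ trend is observed in non-stationary noise of fixed dimension, with $p>2$ moments and cumulative functional dependence measure $O(k^{-\chi})$. We show that simultaneous confidence bands of the same order of width as under Gaussian white noise exist if and only if $2\alpha p\chi\ge1$. We also find the minimax sup-norm rate, including its logarithmic factor, for all $\alpha,\chi>0$ and $p>2$. When $2\alpha p\chi>1$, we construct a nonlinear filter based on blocks of length $n^\lambda$, where $1/(1+p\chi)<\lambda<2\alpha/(2\alpha+1)$. Its output has one Gaussian approximation that is valid on all windows polynomially longer than a block. A multiplier bootstrap reproduces this approximation without knowledge of the covariances. If the block variances are bounded below, undersmoothed bootstrap bands have asymptotically exact coverage. Linear smoothers of the raw data, in contrast, lose a power of $n$ whenever $p<2+1/\alpha$.

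*Key Words and Phrases:* Functional dependence, Gaussian approximation, Heavy tails, Minimax rate, Multiplier bootstrap, Simultaneous confidence band.

## 1. Introduction

Simultaneous inference for the trend in the model

$$y_i=\mu(i/n)+e_i\in\mathbb R^d,\qquad 1\le i\le n,\tag{1.1}$$

usually starts from a strong invariance principle; see Wu and Zhao (2007, [24]). For i.i.d. errors with $p$ moments, Komlós, Major and Tusnády (1976, [13]) coupled the partial sums to a Gaussian process with error $o(n^{1/p})$. This rate was extended to stationary sequences by Berkes, Liu and Wu (2014, [1]), and to non-stationary vectors by Karmakar and Wu (2020, [10]). Li and Wu (2026, [15]) found the critical dependence exponent in the stationary case.

Karmakar and Wu (2017, [9]) set out to use such couplings for trends as rough as a Brownian path, with non-stationary errors of unknown covariance. They met two obstacles.

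The first concerns moments. A Hölder-$\alpha$ trend has to be averaged over windows of about $n^{2\alpha/(2\alpha+1)}$ points, while a coupling with error $n^{1/p}$ is useful only on windows longer than about $n^{2/p}$. This leads to $p>2+1/\alpha$, which is $p>4$ at $\alpha=1/2$.

The second concerns the bootstrap. Their version with estimated covariances has error above $n^{1/4}$ and therefore covers only $\alpha>1/2$. Their Comment 5.9 suggests that the case $\alpha=1/2$ requires known covariances. The later bootstrap of Bonnerjee, Karmakar and Wu (2024, [3]) has error $n^{1/4+\varepsilon}$, and that of Mies and Steland (2023, [19]) allows growing dimension at slower rates.

Multiscale inference faces the same restriction on windows. Khismatullina and Vogt (2020, [11]) impose a minimal window that depends on the number of moments. Köhne and Mies (2025, [12]) reach all scales under sub-Gaussian tails.

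Robust methods avoid moment restrictions in other settings. Brown, Cai and Zhou (2008, [5]) reduce regression with i.i.d. median-zero errors to a Gaussian problem through local medians. Minsker (2018, [20]) builds robust mean estimators on the approximate normality of block means. Lovas and Tukora (2026, [18]) use medians of means under mixing, and Xu, Guerrier, Li and Ke (2026, [25]) treat tail-robust estimation and bootstrap for autocovariances. In (1.1), however, the errors are centred only in mean, and their laws may change arbitrarily with $i$.

This paper determines when Gaussian-quality inference for $\mu$ is possible in (1.1), by any method.

**1.1. Results and applications.** Suppose the cumulative dependence measure decays like $k^{-\chi}$. The answer is governed by the product $2\alpha p\chi$.

*Above the threshold.* If $2\alpha p\chi>1$, both obstacles can be removed. We transform the data so that a Gaussian approximation holds simultaneously on all windows, down to length $n^{1/(1+p\chi)+\varepsilon}$ for a suitable block length (Theorem 2.1). This exponent is below $2/p$ when $\chi>1/2-1/p$ and $\varepsilon$ is small. Under geometric decay it can be made arbitrarily small. A multiplier bootstrap works on the same windows (Theorems 3.1 and 3.2).

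Under a lower bound on the block variances, we obtain exact coverage after undersmoothing. If the Hölder constant is known, we also obtain conservative bands of optimal order. At $\alpha=1/2$ the conditions on moments and dependence are only $p>2$ and $p\chi>1$, and the covariances are unknown.

*Below the threshold.* For all $\alpha,\chi>0$ and $p>2$, the minimax sup-norm rate is $\phi_n\vee\psi_n$, where

$$\phi_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)},\qquad \psi_n=\big(n^{1+2\chi}\log n\big)^{-\alpha/(1+2\alpha+2\chi+2/p)}\tag{1.2}$$

(Theorem 5.1). The second term dominates exactly when $2\alpha p\chi<1$. The lower bound holds even for stationary errors with a known law, which may depend on $n$.

The main device is a filter that spreads out large residuals. Keeping a large value spoils short windows. Removing it creates a bias that spoils long windows. We distribute a residual of size $x$ over somewhat more than $x^2$ blocks, so that it is small compared with the Gaussian fluctuation on every long enough window.

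**1.2. Organization of the article.** Section 2 gives the assumptions, the filter and the Gaussian approximation. Section 3 introduces the bootstrap, and Section 4 applies it to the trend. Section 5 shows that the threshold is sharp. Proofs are collected in Section 6.

**1.3. Notation.** For vectors and matrices, $|\cdot|$ is the largest absolute entry. For sets it is the cardinality. Intervals are intervals of integers. We write $\|X\|_p=(E|X|^p)^{1/p}$, $\mu_i=\mu(i/n)$ and $\|\hat\mu-\mu\|_\infty=\max_{i\le n}|\hat\mu_i-\mu_i|$. The median of $k$ numbers is the $\lceil k/2\rceil$-th smallest. $P^*$ denotes probability given the data.

Positive constants $C,c$ may change from line to line. They depend only on the fixed parameters in the assumptions and statements, so all bounds are uniform in the trend and the error law. Throughout, $n$ is sufficiently large.

## 2. Functional dependence and Gaussian approximation

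**2.1. The functional dependence measure.** Let $(\epsilon_i)_{i\in\mathbb Z}$ be i.i.d. and let $e_i=H_i(\epsilon_i,\epsilon_{i-1},\ldots)$. The measurable maps $H_i$ may depend on $n$. For a function $f$ of the innovations, $f^{(k)}$ denotes its value after $\epsilon_k$ is replaced by an independent copy. Following Wu (2005, [23]), put

$$\delta_{j,p}=\sup_i\|e_i-e_i^{(i-j)}\|_p,\qquad \Theta_{k,p}=\sum_{j\ge k}\delta_{j,p}.$$

**2.2. General assumptions.** Fix $d\ge1$, $p>2$ and $\alpha,\chi,A,L>0$.

**(2.A)** $Ee_i=0$, and $\Theta_{k,p}\le A(1+k)^{-\chi}$ for all $k\ge0$.

**(2.B)** With $k=\lceil\alpha\rceil-1$, the $k$-th derivative of $\mu$ exists and is Hölder continuous on $[0,1]$ with exponent $\alpha-k$ and constant $L$.

For a block length $\ell$, let $N=\lfloor n/\ell\rfloor$, $B_j=\{(j-1)\ell+1,\ldots,j\ell\}$ and $j(i)=\min(\lceil i/\ell\rceil,N)$. Define

$$Y_j=\ell^{-1/2}\sum_{i\in B_j}y_i,\qquad \xi_j=\ell^{-1/2}\sum_{i\in B_j}e_i,\qquad \Sigma_j=\operatorname{Var}(\xi_j).$$

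The next condition is needed only to turn couplings into coverage probabilities.

**(2.C)** Every diagonal entry of every $\Sigma_j$ is at least $\sigma_*^2>0$.

No regularity of $H_i$ in $i$ is assumed, and the $\Sigma_j$ may be singular.

**2.3. The filter.** Fix an integer $r\ge\alpha$. The following steps are applied to each coordinate separately.

*Step 1: pilot fit.* For a polynomial $Q$, write $Q[k]=\ell^{-1/2}\sum_{i\in B_k}Q(i)$. Given an integer $s$, let $\mathcal N_j=\{1\le k\le N:|k-j|\le s\}$. Choose measurably a polynomial $Q_j$ of degree less than $r$ that minimizes

$$\operatorname{median}\{|Y_k-Q[k]|:k\in\mathcal N_j\}.$$

This is the least median of squares fit of Rousseeuw (1984, [21]). A minimizer exists because the problem is a minimum of finitely many Chebyshev approximation problems. Put

$$\check\mu_i=Q_{j(i)}(i),\qquad R_j=Y_j-Q_j[j].\tag{2.1}$$

*Step 2: spreading.* Given $\Lambda\ge1$, let $a_j=1$ if $|R_j|\le\log n$, and let $a_j=\lceil\Lambda^2R_j^2\rceil$ otherwise. Share $R_j$ equally among the blocks $j,\ldots,j+a_j-1$, discarding whatever falls beyond block $N$:

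$$\tilde R_k=\sum_{j:\ j\le k<j+a_j}\frac{R_j}{a_j},\qquad \tilde y_i=\check\mu_i+\ell^{-1/2}\tilde R_{j(i)}.\tag{2.2}$$

In Sections 2–4 we take $s=\lceil\log n\rceil$ and

$$\ell=\lfloor n^\lambda\rfloor,\qquad \frac1{1+p\chi}<\lambda<\frac{2\alpha}{2\alpha+1}.\tag{2.3}$$

Such a $\lambda$ exists if and only if $2\alpha p\chi>1$.

**Theorem 2.1.** *Assume (2.A), (2.B) and (2.3). There is $c_0>0$ such that the following holds for $1\le\Lambda\le n^{c_0}$. On an extension of the probability space there are independent vectors $g_i\sim N(0,\Sigma_{j(i)})$ such that, with probability at least $1-Cn^{-c}$,*

$$\Big|\sum_{i\in I}(\tilde y_i-\mu_i-g_i)\Big|\le C\Big(\sqrt\ell\,\log n+\frac{\sqrt{|I|}}{\Lambda}\Big)\quad\text{for all intervals }I\subset[1,n].\tag{2.4}$$

**Comment 2.2.** The choice $\Lambda=\log n$ is always admissible. The error in (2.4) is then $o(\sqrt{|I|/\log n})$ on every window polynomially longer than $\ell$, which is the accuracy needed for extremes. For the raw data this is impossible on windows much shorter than $n^{2/p}$, since one observation can have size $n^{1/p}$. On windows of length comparable to $n$, the bound (2.4) is weaker than $n^{1/p}$.

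## 3. A block Gaussian multiplier resampling procedure

We remove the trend by differencing block sums, as in the variance estimators of [24]. Let $b_a=(-1)^a\binom ra\binom{2r}r^{-1/2}$, so that $\sum_{a=0}^rb_a^2=1$. For $j\le N-r$, let $\Delta_j$ be the vector $\sum_{a=0}^rb_aY_{j+a}$ with each coordinate clipped to $[-\log n,\log n]$. Set $\Delta_j=0$ for $j>N-r$. With i.i.d. $N(0,1)$ multipliers $\zeta_j^*$ independent of the data, define

$$g_i^*=\ell^{-1/2}\Delta_{j(i)}\zeta^*_{j(i)}.\tag{3.1}$$

**Theorem 3.1.** *Assume (2.A), (2.B) and (2.3), and fix $\varepsilon>0$. For data in a set of probability at least $1-Cn^{-c}$, the conditional law of $(g_i^*)$ can be coupled with the law of $(g_i)$ so that, with probability at least $1-C/n$,*

$$\Big|\sum_{i\in I}(g_i^*-g_i)\Big|\le n^\varepsilon\sqrt\ell+n^{-c}\sqrt{|I|}\quad\text{for all intervals }I\subset[1,n].\tag{3.2}$$

Fix a constant $C_0$. We call a deterministic $w\in\mathbb R^n$ a *weight vector of span $m$* if it vanishes outside an interval of at most $2m+1$ points and, with $w_0=w_{n+1}=0$,

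$$\sum_{i=0}^n|w_{i+1}-w_i|\le \frac{C_0}m,\qquad \sum_{i=1}^nw_i^2\ge\frac1{C_0m}.$$

Write $T_w=\sum_iw_i(\tilde y_i-\mu_i)$ and $T_w^*=\sum_iw_ig_i^*$.

**Theorem 3.2.** *Assume (2.C) and the conditions of Theorem 2.1, and fix $\lambda'>\lambda$. Let $\mathcal W$ be a family of at most $n^{C_0}$ weight vectors whose spans, possibly different, are at least $n^{\lambda'}$. With probability at least $1-Cn^{-c}$,*

$$\sup_{(x_w)}\Big|P\big(|T_w|\le x_w\ \forall w\in\mathcal W\big)-P^*\big(|T_w^*|\le x_w\ \forall w\in\mathcal W\big)\Big|\le C\Big(\frac{\sqrt{\log n}}\Lambda+n^{-c}\Big).$$

**Comment 3.3.** The thresholds $x_w$ are arbitrary. One filtered series and one bootstrap therefore calibrate all locations and all admissible bandwidths together. This includes statistics with the scale penalties of Dümbgen and Spokoiny (2001, [7]).

## 4. Application: Simultaneous inference for the trend

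Fix $\beta\in(0,1)$ and a span $m$ with $n^{\lambda'}\le m\le n/3$, where $\lambda'>\lambda$.

1. For each $k\le n$, fit a polynomial of degree less than $r$ by least squares to $\{\tilde y_i:1\le i\le n,\ |i-k|\le m\}$. Let $\hat\mu_k$ be its value at $k$.
2. Apply the same smoother to $(g_i^*)$ to obtain $\hat\mu_k^*$.
3. Let $\hat q$ be the conditional $(1-\beta)$-quantile of $\max_k|\hat\mu_k^*|$.

**Corollary 4.1.** *Assume (2.A)–(2.C) and (2.3), and take $\Lambda=\log n$.*

*(i) If $m(m/n)^{2\alpha}\log n\to0$, then $P(\|\hat\mu-\mu\|_\infty\le\hat q)\to1-\beta$ uniformly.*

*(ii) If $m\asymp n\phi_n^{1/\alpha}$, the band with centre $\hat\mu$ and half-width $\hat q+C_rL(m/n)^\alpha$ has coverage at least $1-\beta-o(1)$. Its half-width is at most $C\phi_n$ with probability tending to one. Here $C_r$ depends only on $r$.*

For rough scalar trends, even the Gaussian constant is attained. Put

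$$h_n=\Big\{L\Big(\frac{\alpha+1}{2\alpha^2}\,\frac{\sigma^2\log n}{n}\Big)^{\alpha}\Big\}^{1/(2\alpha+1)}.$$

Korostelev (1993, [14]) proved that, for $\alpha\le1$ and i.i.d. $N(0,\sigma^2)$ errors, the minimax sup-norm risk is $(1+o(1))h_n$.

**Corollary 4.2.** *Let $d=1$ and $\alpha\le1$. Assume the conditions of Theorem 2.1 and $\max_j\Sigma_j\le\sigma^2$. Let $\hat\mu_k$ be the average of the $\tilde y_i$ with weights proportional to $(1-|(i-k)/m|^\alpha)_+$, where $m=n(h_n/L)^{1/\alpha}$. Then $P(\|\hat\mu-\mu\|_\infty\le(1+\varepsilon)h_n)\to1$ uniformly, for every $\varepsilon>0$.*

## 5. Sharpness of the threshold

Recall $\phi_n$ and $\psi_n$ from (1.2).

**Theorem 5.1.** *Let $\alpha,\chi>0$ and $p>2$ be arbitrary.*

*(i) Let $\check\mu$ be the fit (2.1) with $\ell=\lceil n(\phi_n\vee\psi_n)^{1/\alpha}\rceil$ and a sufficiently large constant $s$. For every $K\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{(2.A),(2.B)}P\big(\|\check\mu-\mu\|_\infty>CK(\phi_n\vee\psi_n)\big)\le CK^{-p}.$$

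*(ii) For each $\beta\in(0,1)$ there is $c>0$ with the following property. For every large $n$ there is a strictly stationary error process, satisfying (2.A) and also (2.C) for some fixed $\sigma_*>0$, under which every estimator $\hat\mu$ satisfies*

$$\inf_{\mu\text{ in }(2.B)}P\big(\|\hat\mu-\mu\|_\infty\le c(\phi_n\vee\psi_n)\big)\le\beta.$$

**Corollary 5.2.** *Fix $\beta\in(0,1)$. The following are equivalent.*

*(a) $2\alpha p\chi\ge1$.*

*(b) There are a constant $K$ and a sequence of bands such that, uniformly under (2.A) and (2.B), with probability at least $1-\beta-o(1)$ the band covers all $\mu_i$ and has half-width at most $K\phi_n$.*

*Moreover, if $2\alpha p\chi<1$, no transformation of the data satisfies the conclusion of Theorem 2.1 for any $\lambda<2\alpha/(2\alpha+1)$.*

The moment restriction in [9] turns out to be the price of linear smoothing.

**Proposition 5.3.** *Let $d=1$ and let $\hat\mu_k=\sum_iw_{k,i}y_i$ have deterministic weights. There are a trend satisfying (2.B) and independent errors satisfying (2.A) such that*

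$$P\big(\|\hat\mu-\mu\|_\infty\ge c\,n^{-\alpha(1-1/p)/(1+\alpha)}\big)\ge1/4.$$

*This rate exceeds $\phi_n$ by a power of $n$ when $p<2+1/\alpha$.*

**Comment 5.4.** The process in Theorem 5.1(ii) is switched on when a long moving average exceeds a high level. Li and Wu [15, Theorem 2.2 and Remark 2.6] use this mechanism to obstruct Brownian approximation, and the exponent $1/(2+2p\chi)$ appears in their lower bound. Here we give the process Hölder paths, so that no procedure can distinguish it from a trend, and we match the resulting bound up to a constant.

**Comment 5.5.** At $2\alpha p\chi=1$ we obtain the optimal width, but make no claim about the bootstrap. The width in that case involves the constants $A$ and $L$.

## 6. Proofs

**6.1. Preliminary lemmas.** Put $e_i^{[m]}=E(e_i\mid\epsilon_i,\ldots,\epsilon_{i-m+1})$ and $e_i^{[0]}=0$. The first lemma is standard; compare Liu and Lin (2009, [16]).

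**Lemma 6.1.** *Under (2.A), for any finite set $I$ and integers $m_i\ge m\ge0$,*

$$\Big\|\sum_{i\in I}(e_i-e_i^{[m_i]})\Big\|_p\le C|I|^{1/2}\Theta_{m,p}.$$

*Proof.* Write $e_i-e_i^{[m_i]}=\sum_{t\ge m_i}(e_i^{[t+1]}-e_i^{[t]})$. The term with index $t$ has $L^p$ norm at most $\delta_{t,p}$. For fixed $t$ and decreasing $i$, these terms are martingale differences with respect to $\sigma(\epsilon_k:k\ge i-t)$. Apply Burkholder's inequality and sum over $t\ge m$. □

In particular $|\Sigma_j|\le C$. Define

$$\mathcal G_j=\sigma\big(\epsilon_k:(j-2)\ell<k\le j\ell\big),\qquad \rho_j=\xi_j-E(\xi_j\mid\mathcal G_j).$$

For $i\in B_j$ we have $E(e_i\mid\mathcal G_j)=e_i^{[m_i]}$ with $m_i>\ell$. Hence, for every set $W$ of block indices,

$$\Big\|\sum_{j\in W}\rho_j\Big\|_p\le C|W|^{1/2}\ell^{-\chi}.\tag{6.1}$$

Let $\upsilon_j$ be i.i.d. uniform variables independent of the innovations.

**Lemma 6.2.** *Under (2.A) there are $\kappa>0$ and, for every large $\ell$, independent vectors $Z_j\sim N(0,\Sigma_j)$ such that*

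$$\xi_j=Z_j+D_j+\rho_j,\qquad ED_j=0,\qquad \|D_j\|_2\le C\ell^{-\kappa}.$$

*Each $D_j$ is determined by $\mathcal G_j$ and $\upsilon_j$. In particular, the $D_j$ with indices of one parity are independent.*

*Proof.* Let $a=\lfloor\ell^{1/4}\rfloor$ and $v=\lfloor\ell^{1/2}\rfloor$. Starting from its left end, cut $B_j$ alternately into gaps of length $a$ and pieces of length $v$. Let $I_1,I_2,\ldots$ be the complete pieces. They omit at most $C\ell^{3/4}$ indices.

The vectors $X_k=\ell^{-1/2}\sum_{i\in I_k}e_i^{[a]}$ are independent and use only innovations with indices in $B_j$. Put $U=\sum_kX_k$ and $q=\min(p,3)$. Lemma 6.1 gives

$$\|\xi_j-U\|_p\le C(\ell^{-1/8}+\ell^{-\chi/4}),\qquad \sum_kE|X_k|^q\le C\ell^{-(q-2)/4}.$$

Let $G\sim N(0,\operatorname{Var}U)$ and let $f$ be 1-Lipschitz. Convolving $f$ with the $N(0,t^2I_d)$ density changes it by at most $Ct$. The smoothed function has second derivatives at most $C/t$ and third derivatives at most $C/t^2$. Its second-order Taylor remainder at an increment $x$ is therefore at most $Ct^{1-q}|x|^q$. Replacing the $X_k$ one at a time by Gaussian vectors with the same covariances yields

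$$|Ef(U)-Ef(G)|\le Ct+Ct^{1-q}\ell^{-(q-2)/4}.$$

Take $t=\ell^{-(q-2)/(4q)}$. By Kantorovich–Rubinstein duality there is a coupling with $\|U-G\|_1\le Ct$. Since $\|U-G\|_p\le C$, interpolation gives $\|U-G\|_2\le Ct^{(p-2)/(2p-2)}$.

Glue this coupling to a Gaussian pair $(G,Z_j)$ with the joint covariance of $(U,\xi_j)$. Then $\|G-Z_j\|_2\le C\|U-\xi_j\|_2$. Realize the resulting law of $(U,Z_j)$ by making $Z_j$ a measurable function of $U$ and $\upsilon_j$. The $Z_j$ are then independent. Finally put $D_j=E(\xi_j\mid\mathcal G_j)-Z_j$ and use (6.1). □

**Lemma 6.3.** *Let $d=1$, assume (2.B), and let $4r\le s<N$. Suppose $|\xi_k|\le B$ for at least three quarters of the $k\in\mathcal N_j$. Then*

$$|\check\mu_i-\mu_i|\le C\{\ell^{-1/2}B+(s\ell/n)^\alpha\}\quad\text{whenever }j(i)=j.$$

*Proof.* Taylor's theorem gives a polynomial $Q$ of degree less than $r$ with $|Q(i)-\mu_i|\le C(s\ell/n)^\alpha$ whenever $j(i)\in\mathcal N_j$. Put $B'=B+C\sqrt\ell(s\ell/n)^\alpha$. The median absolute residual of $Q$ is at most $B'$, so the same is true of $Q_j$. Thus $P=Q_j-Q$ satisfies $|P[k]|\le2B'$ on at least a quarter of $\mathcal N_j$. Among these points we can choose $r$ whose mutual distances are at least $|\mathcal N_j|/(8r)$.

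Let $f(x)=P((j+x)\ell)$ and $\bar f(x)=\ell^{-1}\sum_{a=1}^\ell f(x-1+a/\ell)$. Then $\bar f(k-j)=\ell^{-1/2}P[k]$. Lagrange interpolation at the chosen points gives $\sup_{|x|\le1}|\bar f(x)|\le C\ell^{-1/2}B'$.

In the monomial basis, the map $f\mapsto\bar f$ is triangular, with unit diagonal and entries at most $2^r$ in absolute value. Its inverse is therefore bounded uniformly in $\ell$. Hence $\sup_{|x|\le1}|f(x)|\le C\ell^{-1/2}B'$, which proves the claim. □

Assume now (2.3). Take $\eta=n^{-c_1}$, with $c_1>0$ so small that

$$\|D_j\|_2\le\eta^2,\qquad N\ell^{-p\chi}\eta^{-p}\le n^{-c},\qquad \sqrt\ell\,(\ell\log n/n)^\alpha\le\eta.\tag{6.2}$$

The second requirement uses the lower bound in (2.3), and the third uses the upper bound.

**Lemma 6.4.** *There are a constant $J$ and an event $\Omega_n$ of probability at least $1-Cn^{-c}$ on which the following hold, in each coordinate and for every interval $W\subset[1,N]$. Here $\tau=\eta|W|^{1/2}$.*

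*(a) $\max_j|Z_j|\le C\sqrt{\log n}$.*

*(b) At most $J$ indices $j\in W$ have $|D_j|>\tau$.*

*(c) $\big|\sum_{j\in W}D_j\mathbf 1\{|D_j|\le\tau\}\big|\le C\tau\log n$.*

*(d) $\big|\sum_{j\in W}\rho_j\big|\le C\tau$.*

*Proof.* Part (a) is a Gaussian union bound.

For (b), Chebyshev's inequality gives $\sum_{j\in W}P(|D_j|>\tau)\le\eta^2$. By independence, at least $J'$ of these events occur within a given parity class with probability at most $\eta^{2J'}$. Choose $J'$ with $2c_1J'\ge3$, set $J=2J'$, and sum over at most $n^2$ intervals.

In (c), since $ED_j=0$, the absolute means of the summands add up to at most $|W|\eta^4/\tau\le\tau$. Their variances add up to at most $\tau^2$. Apply Bernstein's inequality to each parity class, and then a union bound.

By (6.1), (6.2) and Markov's inequality, (d) holds with $C=1$ on all of the at most $2N$ dyadic intervals, outside an event of probability $Cn^{-c}$. Every interval is a disjoint union of dyadic intervals with at most two of each length. Summing a geometric series gives (d). □

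**6.2. The Gaussian approximation and the bootstrap.**

*Proof of Theorem 2.1.* Take $c_0=c_1/2$, so that $\Lambda\eta\log n\le1$. Using extra randomness, draw independent $g_i\sim N(0,\Sigma_{j(i)})$ with $\sum_{i\in B_j}g_i=\sqrt\ell Z_j$ for every $j$. We work in one coordinate, on $\Omega_n$.

*The pilot fit.* By (a), (b) and (d), all but $J$ of the $k\in\mathcal N_j$ satisfy $|\xi_k|\le C\sqrt{\log n}$. Lemma 6.3 and (6.2) give

$$\max_i|\check\mu_i-\mu_i|\le C\sqrt{\log n/\ell},\qquad \max_j|R_j-D_j|\le C\sqrt{\log n}\le\tfrac12\log n.\tag{6.3}$$

*Large residuals are sparse.* Let $O=\{j:|R_j|>\log n\}$. Split it into the sets

$$O_x=\{j:x<|R_j|\le2x\},\qquad x=2^t\log n,\quad t=0,1,\ldots.$$

For $j\in O_x$, (6.3) and the definition of $a_j$ give

$$x/2<|D_j|\le4x,\qquad \Lambda^2x^2\le a_j\le5\Lambda^2x^2\le(x/\eta)^2.\tag{6.4}$$

By (b), an interval of at most $(x/2\eta)^2$ points contains at most $J$ elements of $O_x$. Consequently,

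$$\text{an interval of at most }17(x/\eta)^2\text{ points contains at most }C\text{ elements of }O_x.\tag{6.5}$$

*Windows of complete blocks.* Fix an interval $W\subset[1,N]$. Put $k=|W|$, $\tau=\eta\sqrt k$ and $H=\{j\le N:|D_j|>\tau\}$. Let $f_j=|W\cap[j,j+a_j)|/a_j$ be the fraction of $R_j$ that lands in $W$. By (2.1) and (2.2),

$$E_W:=\ell^{-1/2}\sum_{j\in W}\sum_{i\in B_j}(\tilde y_i-\mu_i-g_i)=\sum_{j\in W}(D_j+\rho_j)+\sum_{j\in O}R_j\big(f_j-\mathbf 1_W(j)\big).$$

Separating the indices in $H$ from the others gives

$$\begin{aligned}E_W={}&\sum_{j\in W}\rho_j+\sum_{j\in W\setminus H}D_j+\sum_{j\in W\cap H}\big(D_j-R_j\mathbf 1_O(j)\big)\\&+\sum_{j\in O\setminus H}R_j\big(f_j-\mathbf 1_W(j)\big)+\sum_{j\in O\cap H}R_jf_j.\end{aligned}$$

We bound the five sums in absolute value. By (c) and (d), the first two are at most $C\tau\log n$. The third has at most $J$ terms by (b), and each is at most $2\log n$ by (6.3).

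A term of the fourth sum vanishes unless $[j,j+a_j)$ contains an endpoint of $W$. By (6.4) and (6.5), each $O_x$ contributes at most $C$ such terms, each at most $2x$. Since $j\notin H$, only levels $x<2\tau$ occur. The fourth sum is thus at most $C\tau$.

In the fifth sum only levels with $4x>\tau$ occur, and for these $k\le16(x/\eta)^2$. The $j\in O_x$ with $f_j\ne0$ then lie in an interval of at most $17(x/\eta)^2$ points, so there are at most $C$ of them. Also $f_j\le\min\{1,k/(\Lambda x)^2\}$. The fifth sum is therefore at most

$$C\sum_x\min\Big\{x,\frac{k}{\Lambda^2x}\Big\}\le\frac{C\sqrt k}{\Lambda}.$$

Since $\tau\log n\le\sqrt k/\Lambda$, we have shown that $|E_W|\le C(\log n+\sqrt k/\Lambda)$.

*General windows.* Taking $k=1$ and using (a) and (6.3) gives $|\tilde R_j|\le C\log n$. Hence $|\tilde y_i-\mu_i|\le C\ell^{-1/2}\log n$ for all $i$. An arbitrary interval consists of complete blocks and at most two end pieces of length at most $2\ell$. With probability at least $1-C/n$, all sums of the $g_i$ over such pieces are at most $C\sqrt{\ell\log n}$. This proves (2.4). □

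*Proof of Theorem 3.1.* Let $u=\lfloor n^\gamma\rfloor$ with $\gamma=\min\{\varepsilon,c_1/2,(1-\lambda)/2\}$. Then $\eta\sqrt u\le1/u$. Partition $[1,N]$ into intervals $G$, called groups, with $u\le|G|<2u$. Put

$$S_G=\sum_{j\in G}\Sigma_j,\qquad \hat S_G=\sum_{j\in G}\Delta_j\Delta_j^T.$$

Let $\Delta_j^Z=\sum_ab_aZ_{j+a}$ for $j\le N-r$, and let $\Delta_j^Z=0$ otherwise.

The coefficients $b_a$ annihilate polynomials of degree less than $r$. By (6.2), the trend therefore contributes at most $C\eta$ to $\sum_ab_aY_{j+a}$. On $\Omega_n$ we have $|\Delta_j^Z|\le\log n$, and clipping is a contraction. Apply Lemma 6.4(b) to $G$ enlarged by $r$ points, and Lemma 6.4(d) to single blocks. This shows that $|\Delta_j-\Delta_j^Z|\le C/u$ for all but $C$ of the $j\in G$. Hence

$$\Big|\hat S_G-\sum_{j\in G}\Delta_j^Z(\Delta_j^Z)^T\Big|\le C\log^2n.$$

For $j\le N-r$, the matrix $\Delta_j^Z(\Delta_j^Z)^T$ has mean $\sum_ab_a^2\Sigma_{j+a}$. The sum of the means over $G$ thus differs from $S_G$ by at most $C$. The entries are $r$-dependent and uniformly sub-exponential. Bernstein's inequality on each residue class modulo $r+1$ now gives

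$$\max_G|\hat S_G-S_G|\le C\sqrt{u\log n}\tag{6.6}$$

with probability at least $1-Cn^{-c}$.

Fix data satisfying (6.6), and take independent standard normal vectors $V_G$. Let the sums of $g^*$ and $g$ over the blocks of $G$ be $\sqrt\ell\,\hat S_G^{1/2}V_G$ and $\sqrt\ell\,S_G^{1/2}V_G$, respectively. Complete each process from its conditional law given these sums.

For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|_{\rm op}^2\le\|S-S'\|_{\rm op}$; see [2, Theorem X.1.1]. An interval $I$ contains at most $|I|/(u\ell)$ complete groups. Their contribution to (3.2) is thus Gaussian, with coordinate variances at most $C|I|u^{-1/2}\sqrt{\log n}$. The two end pieces have length at most $3u\ell$, and the sums of either process over them have variances at most $Cu\ell\log^2n$. A Gaussian union bound over all intervals gives the error bound

$$C\sqrt{|I|}\,u^{-1/4}\log n+C\sqrt{u\ell}\,\log^{3/2}n,$$

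which implies (3.2). □

*Proof of Theorem 3.2.* Let $G_w=\sum_iw_ig_i$, and let $m_w$ be the span of $w$. Summation by parts and (2.4) give

$$\max_w\sqrt{m_w}\,|T_w-G_w|\le C(\Lambda^{-1}+n^{-c})\tag{6.7}$$

with probability at least $1-Cn^{-c}$. The coupling of Theorem 3.1, with $\varepsilon=(\lambda'-\lambda)/4$, gives the same bound for $T_w^*$.

Nazarov's inequality [6] states that a centred Gaussian vector $X\in\mathbb R^M$ with all variances at least $\sigma^2$ satisfies

$$P(X_a\le x_a+t\ \forall a)-P(X_a\le x_a\ \forall a)\le\frac t\sigma\big(\sqrt{2\log M}+2\big),\qquad t>0.\tag{6.8}$$

Apply it to the coordinates of $\pm\sqrt{m_w}G_w$, whose variances are at least $\sigma_*^2/C_0$. Both probabilities in the theorem are then within the stated bound of $P(|G_w|\le x_w\ \forall w)$. □

*Proof of Corollary 4.1.* The window around $k$ contains a full half-window. The Gram matrix of the monomials in $(i-k)/m$, divided by $m$, therefore has a uniformly bounded inverse. On the window, the weights equal $m^{-1}$ times a polynomial in $(i-k)/m$ with bounded coefficients. They sum to one, so their squares sum to at least $1/(2m+1)$. Hence they are weight vectors of span $m$. They reproduce polynomials of degree less than $r$, so the smoothing bias is at most $C_rL(m/n)^\alpha$.

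Let $F$ be the continuous distribution function of $\max_w|G_w|$ for these $n$ weight vectors. By the preceding proof, the distribution functions of $\max_w|T_w|$ and, with probability tending to one, of $\max_w|T^*_w|$ are within some $\varepsilon_n\to0$ of $F$. On that event $\hat q$ lies between the deterministic numbers $F^{-1}(1-\beta\mp2\varepsilon_n)$. It follows that $P(\max_w|T_w|\le\hat q)\to1-\beta$, and that $\hat q\le C\sqrt{\log n/m}$ with probability tending to one.

Adding the bias proves (ii). In (i) the bias is $o((m\log n)^{-1/2})$, so by (6.8) it changes the coverage by $o(1)$. □

*Proof of Corollary 4.2.* The kernel $K(t)=\frac{\alpha+1}{2\alpha}(1-|t|^\alpha)_+$ satisfies

$$\int K=1,\qquad \int K^2=\frac{\alpha+1}{2\alpha+1},\qquad \int K(t)|t|^\alpha\,dt=\frac1{2\alpha+1}.$$

The $K$-average of $t^\alpha$ over $[0,a]$ increases with $a$. The bias is therefore at most $(1+o(1))h_n/(2\alpha+1)$, including near the endpoints.

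Let $G_k$ be the smoother applied to $(g_i)$. By (6.7), which does not use (2.C), the stochastic error equals $G_k+O_P(m^{-1/2})$ uniformly in $k$. We have

$$\operatorname{Var}G_k\le\frac Cm,\qquad \operatorname{Var}(G_k-G_{k'})\le \frac Cm\Big(\frac{|k-k'|}m\Big)^{2\alpha}.$$

For $m<k\le n-m$ we also have $\operatorname{Var}G_k\le(1+o(1))\sigma^2m^{-1}\int K^2$.

Take a grid of mesh $\lfloor m(\log n)^{-1/\alpha}\rfloor$. By Gaussian union bounds, both the discretization error and the grid points within distance $m$ of an endpoint contribute $o_P(\sqrt{\log n/m})$. There are $n^{1/(2\alpha+1)+o(1)}$ other grid points. Therefore

$$\max_k|G_k|\le(1+o_P(1))\frac{\sigma}{2\alpha+1}\sqrt{\frac{2(\alpha+1)\log n}m}=(1+o_P(1))\frac{2\alpha h_n}{2\alpha+1}.$$

Adding the bias completes the proof. □

**6.3. The minimax rate.** The logarithm in $\psi_n$ requires a gain over Markov's inequality. The next lemma is a product-space analogue, in weak form, of the Gaussian $L^p\log^{p/2}L$ Sobolev inequality of Feissner (1975, [8]). Its proof uses the classical truncation between successive quantiles. For Nagaev inequalities under functional dependence, see Liu, Xiao and Wu (2013, [17]).

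**Lemma 6.5.** *Let $f\in L^p$, $p>2$, be a centred real function of countably many independent variables. Put $\theta_k=\|f-f^{(k)}\|_p$, $V^2=\sum_k\theta_k^2$ and $U^p=\sum_k\theta_k^p$. If $0<V<\infty$, then for all $x>0$,*

$$P(|f|>x)\le\frac{C_p}{x^p}\Big\{\frac{V^p}{\log^{p/2}(e+x/V)}+U^p\Big\}.$$

*Proof.* Conditioning on finitely many variables does not increase any $\theta_k$. By martingale convergence we may therefore assume that there are finitely many.

Let $t(q)=\inf\{t:P(f>t)\le q\}$. Fix $q\le2^{-7}$ and suppose that $D=t(q)-t(2q)>0$. Put

$$u=\min\{1,(f-t(2q))_+/D\},\qquad g=u^p+q.$$

Then $P(u=1)\ge q$, $P(u>0)\le2q$ and $Eg\le3q$. Since $z\log z\ge-1/e$,

$$\operatorname{Ent}(g):=E\Big[g\log\frac g{Eg}\Big]\ge q\log\frac1{3q}-\frac{3q}e\ge\frac q2\log\frac1q.$$

On the other hand, subadditivity of entropy [4, Theorem 4.22] and Jensen's inequality give

$$\operatorname{Ent}(g)\le\frac12\sum_kE\big[(g-g^{(k)})(\log g-\log g^{(k)})\big].$$

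For $0\le b\le a\le1$, treating the cases $b\ge a/2$ and $b<a/2$ separately shows that

$$(a^p-b^p)\log\frac{a^p+q}{b^p+q}\le2p^2(a-b)^2+2^p(a-b)^p\log\frac2q.$$

Moreover, $\|u-u^{(k)}\|_p\le\theta_k/D$ and $P(u\ne u^{(k)})\le4q$. Hölder's inequality now yields

$$q\log(1/q)\le C(V/D)^2q^{1-2/p}+C(U/D)^p\log(1/q).$$

Thus $t(q)-t(2q)\le C\Psi(q)$, where $\Psi(q)=q^{-1/p}\{V/\sqrt{\log(1/q)}+U\}$.

The Efron–Stein inequality gives $Ef^2\le V^2$, so $t(q)\le CV$ for $q>2^{-7}$. While $2^iq\le2^{-7}$, we have $\Psi(2^iq)\le2^{-i/p}\sqrt{1+i}\,\Psi(q)$. Summing over $i$ gives $t(q)\le C\Psi(q)$ for all $q\le1/2$.

If $\pi=P(f>x)>0$, then $x\le t(\pi/2)\le C\Psi(\pi/2)$. Also $\pi\le\min(1,V^2/x^2)$, so $\log(2/\pi)\ge c\log(e+x/V)$. Solving for $\pi$, and repeating the argument for $-f$, proves the lemma. □

We shall use the identities

$$\sqrt{\frac{\log n}m}=\phi_n\ \text{ at }m=n\phi_n^{1/\alpha},\qquad \frac{(n/m)^{1/p}m^{-1/2-\chi}}{\sqrt{\log n}}=\psi_n\ \text{ at }m=n\psi_n^{1/\alpha}.\tag{6.9}$$

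Both left sides decrease in $m$. Both displayed values of $m$ lie between $n^c$ and $n^{1-c}$.

*Proof of Theorem 5.1(i).* It suffices to treat $d=1$. Put $\vartheta=A\ell^{-\chi}$. Given $\mathcal G_j$, the variable $\rho_j$ is a centred function of the $\epsilon_k$ with $k\le(j-2)\ell$. Let $\theta_{j,k}$, $V_j$ and $U_j$ be the quantities of Lemma 6.5 for this conditional law. They are $\mathcal G_j$-measurable, and

$$\|\theta_{j,k}\|_p=\|\xi_j-\xi_j^{(k)}\|_p\le t_k:=\ell^{-1/2}\sum_{i\in B_j}\delta_{i-k,p}.$$

All lags here exceed $\ell$. Hence $\max_kt_k\le\ell^{-1/2}\vartheta$ and $\sum_kt_k\le\ell^{1/2}\vartheta$. Using Minkowski's inequality for $V_j^2$, we obtain

$$EV_j^p\le\vartheta^p,\qquad EU_j^p\le\ell^{1-p/2}\vartheta^p.$$

Call block $j$ *bad* if $|D_j|>1$ or $V_j>\vartheta N^{1/(2p)}$. This event has probability at most $Cn^{-c}$ and is determined by $\mathcal G_j$ and $\upsilon_j$. If a quarter of $\mathcal N_j$ is bad, then at least $s/8$ of its blocks of one parity are bad. The probability that this happens for some $j$ is at most $N2^{2s+2}(Cn^{-c})^{s/8}$. It tends to zero when $s$ is a large enough constant.

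Let $x=K\vartheta N^{1/p}/\sqrt{\log n}$. If $V_j=0$, then $\rho_j=0$. Otherwise, on a block that is not bad, $\log(e+x/V_j)\ge c\log n$. The conditional form of Lemma 6.5 gives

$$P(|\rho_j|>x,\ j\text{ not bad})\le Cx^{-p}\vartheta^p\{(\log n)^{-p/2}+\ell^{1-p/2}\}\le\frac{C}{K^pN}.$$

Outside an event of probability $CK^{-p}+o(1)$, Lemma 6.3 therefore applies for every $j$ with $B=C\sqrt{\log n}+x$. It gives

$$\|\check\mu-\mu\|_\infty\le C\Big\{\sqrt{\frac{\log n}\ell}+K\frac{(n/\ell)^{1/p}\ell^{-1/2-\chi}}{\sqrt{\log n}}+\Big(\frac\ell n\Big)^\alpha\Big\}.$$

By (6.9), this is at most $CK(\phi_n\vee\psi_n)$. □

*Proof of Theorem 5.1(ii).* Choose $\sigma_*>0$ so that i.i.d. $N(0,\sigma_*^2I_d)$ noise $(z_i)$ has $\delta_{0,p}\le A/2$. We alter only the first coordinate, so we may take $d=1$. It suffices to prove the claim for $\phi_n$ and $\psi_n$ separately.

*The rate $\phi_n$.* This part is classical; see [22, Chapter 2]. Take $e_i=z_i$ and $b=\phi_n^{1/\alpha}$. Consider $\lfloor1/b\rfloor$ trends, each a single smooth bump of width $b$ and height $3c\phi_n$, with disjoint supports. They satisfy (2.B) for small $c$. Their pairwise Kullback–Leibler divergences are at most $Cc^2\log n$, while $\log(1/b)\asymp\log n$. Fano's inequality gives the claim for small $c$.

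*A process with rare smooth bursts.* Let $m=\lfloor n\psi_n^{1/\alpha}\rfloor$, $\omega=(\log n)^{-1/2}$ and $q=\Gamma m/n$, where $\Gamma\ge1$ is a constant chosen below. For i.i.d. standard normal $\zeta_k$, put

$$S_k=m^{-1/2}\sum_{a=0}^{m-1}\zeta_{k-a},\qquad M_k=\max_{0\le a<m}S_{k-a}.$$

Choose $t$ with $P(M_0>t)=q$, and let $F_k=\min\{1,(M_k-t+\omega)_+/\omega\}$. Fix a smooth function $\varphi\ge0$ supported in $(0,1)$, with integral 2. For $h>0$ define

$$X(v)=\frac hm\sum_{k\in\mathbb Z}\varphi\Big(\frac{nv-k}m\Big)F_k,\qquad X_i=X(i/n).$$

The sequence $(X_i)$ is stationary and causal, and it involves only lags below $3m$. For $a\le\lceil\alpha\rceil$, the $a$-th derivative of $X$ is at most $Ch(n/m)^a$. Hence every path of $X$ satisfies (2.B) with constant $Ch/\psi_n$.

*Its dependence measure.* Adding $2\omega/\sqrt m$ to each of the $2m-1$ innovations in $M_0$ raises $M_0$ by $2\omega$. This shift has Euclidean norm at most $3\omega$. Its Gaussian likelihood ratio thus has $L^{\log n}$ norm at most $e^{9/2}$. Since $q\ge1/n$, Hölder's inequality gives

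$$P(M_0>t-2\omega)\le e^{9/2}q^{1-1/\log n}\le e^6q.\tag{6.10}$$

Replace one innovation $\zeta$ of $M_0$ by an independent copy $\zeta'$ to obtain $F_0'$. Replace it instead by a third copy $\zeta''$ to obtain $M_0''$. Outside an event of probability at most $6e^{-m\omega^2/8}$, all three copies are at most $\omega\sqrt m/2$ in absolute value. In that case

$$|F_0-F_0'|\le\frac{|\zeta-\zeta'|}{\omega\sqrt m}\,\mathbf 1\{M_0''>t-2\omega\}.$$

The two factors on the right are independent, and $|F_0-F_0'|\le1$ always. By (6.10), $\|F_0-F_0'\|_p\le Cq^{1/p}\sqrt{\log n/m}$. It follows that $\delta_{j,p}(X)\le Chq^{1/p}\sqrt{\log n/m}$ for $j<3m$, while $\delta_{j,p}(X)=0$ for $j\ge3m$. By (6.9),

$$\sup_k(1+k)^\chi\Theta_{k,p}(X)\le Ch\,q^{1/p}m^{1/2+\chi}\sqrt{\log n}\le C\Gamma^{1/p}h/\psi_n.\tag{6.11}$$

*Bursts occur, but rarely.* If $S_k>t$, then $F_k=\cdots=F_{k+m-1}=1$, so $X_{k+m-1}\ge h$. The variables $M_{2m},M_{4m},\ldots$ are independent, and at least $n/(3m)$ of them have index at most $n-m$. Together with (6.10), this gives

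$$P\Big(\max_{i\le n}X_i\ge h\Big)\ge1-e^{-\Gamma/3},\qquad P(X_i\ne0)\le2e^6q\to0.\tag{6.12}$$

*The trend cannot be distinguished from the noise.* Take independent copies $X^1,\ldots,X^J$ of $X$, independent of $(z_i)$. Draw the trend at random as $\mu=X^1$, and put

$$e_i=z_i+\sum_{a=2}^J(X_i^a-EX_0).$$

Let $h=3c\psi_n$. For fixed $J$ and $\Gamma$ and small $c$, every realization of $\mu$ satisfies (2.B). The errors are stationary and independent of $\mu$. They satisfy (2.A) by (6.11), and they satisfy (2.C) because of the term $z_i$.

The data are a symmetric function of $X^1,\ldots,X^J$. For any estimator, the events $\mathcal A_a=\{\|\hat\mu-X^a\|_\infty<h/2\}$ therefore have the same probability.

At the first index where $X^a$ reaches $h$, the other copies all vanish with probability $1-o(1)$, by independence and (6.12). Outside an event of probability $Je^{-\Gamma/3}+o(1)$, the copies are thus at mutual distance at least $h$, and at most one $\mathcal A_a$ occurs. Hence

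$$P(\mathcal A_1)\le J^{-1}+Je^{-\Gamma/3}+o(1).$$

Choose $J$ and then $\Gamma$ so that this is below $\beta$. The infimum over $\mu$ is at most the average over the random trend, which proves the claim for $\psi_n$. □

*Proof of Corollary 5.2.* The inequality

$$\frac{1+2\chi}{1+2\alpha+2\chi+2/p}\ge\frac1{2\alpha+1}$$

is equivalent to $2\alpha p\chi\ge1$. In that case $\psi_n=o(\phi_n)$, and Theorem 5.1(i) provides the bands. Otherwise $\psi_n/\phi_n\to\infty$, and the centre of a band as in (b) would contradict Theorem 5.1(ii).

Finally, suppose some transformation satisfied (2.4) with $\lambda<2\alpha/(2\alpha+1)$. Smoothing its output as in Section 4, with $m\asymp n\phi_n^{1/\alpha}$, would give error $O_P(\phi_n)$ uniformly, by (6.7). This is again impossible when $2\alpha p\chi<1$. □

*Proof of Proposition 5.3.* Let $m=\lceil n^{(\alpha+1/p)/(1+\alpha)}\rceil$ and $h=c\,n^{-\alpha(1-1/p)/(1+\alpha)}$. Then $h\asymp c(m/n)^\alpha\asymp c\,n^{1/p}/m$. Take $\lfloor n/m\rfloor$ disjoint runs of $m$ indices. For small $c$, each run supports a trend in (2.B) with $0\le\mu\le2h$ and with $\mu_k=2h$ at a middle index $k$.

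If one of these trends has $|\sum_iw_{k,i}\mu_i-2h|\ge h$, the claim holds with i.i.d. Gaussian errors. Otherwise $\sum_i|w_{k,i}|\ge1/2$ on each run, for its own index $k$. With $v_i=\max_k|w_{k,i}|$, this gives $\sum_iv_i\ge n/(4m)$. Jensen's inequality then gives $\sum_iv_i^p\ge n(4m)^{-p}$.

Take $\mu=0$. Let the $e_i$ be independent and symmetric, with $|e_i|=h/v_i$ with probability $\pi_i=\min\{1,(Av_i/2h)^p\}$, and $e_i=0$ otherwise. Then (2.A) holds. For small $c$,

$$\sum_i\pi_i\ge\min\{1,\ n(A/8mh)^p\}=1.$$

So some $e_i$ is nonzero with probability at least $1-1/e$. Condition on everything except the sign of the first nonzero $e_i$, and choose $k$ with $|w_{k,i}|=v_i$. At least one of the two signs makes $|\hat\mu_k|\ge h$. The probability in the proposition is therefore at least $(1-1/e)/2>1/4$. □
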